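# On a Two-Point Proof that Instruments Amplify Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives an elementary proof of the bias-amplification formula of Pearl (2010): in a standardized linear model, adjusting for an instrument of strength $c_3$ divides the confounding bias by $1-c_3^2$. The proof exhibits two points of the regression plane that have the same value of the instrument, and takes the slope between them. It solves no equations and uses neither the partial-regression formula nor the Frisch–Waugh–Lovell theorem. We also show that:

1. the argument extends to variables with infinite variance, for which covariance-based derivations are unavailable;
2. changing one coordinate of one point gives the threshold for imperfect instruments;
3. Pearl's formulas for non-linear outcomes and for selection bias follow from the same construction.

## 1 INTRODUCTION

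An instrument influences the treatment and has no other connection with the outcome. Bhattacharya and Vogt (2007) and Wooldridge (2016, circulated earlier) found that adjusting for such a variable worsens confounding in linear models. Pearl (2010) expressed the effect as a single factor determined by the strength of the instrument. Middleton et al. (2016) and Steiner and Kim (2016) developed the linear theory, and Ding et al. (2017) proved non-parametric versions under monotonicity assumptions.

The derivations of the factor that we know take one of three routes:

1. Set up the normal equations for the confounder and solve them (Pearl, 2010).
2. Quote the formula for a partial regression coefficient, substitute three correlations obtained by path tracing, and simplify (Pearl, 2013).
3. Quote the theorem of Frisch and Waugh (1933) and Lovell (1963), residualize the treatment on the instrument, and compute a covariance and a variance for the residual (e.g., Stokes et al., 2020).

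The last two are the shortest, and each begins from a general result on multiple regression. The proof below needs no such result. It uses the law of iterated expectations and the definition of a slope.

Its ingredients are classical. Obtaining a slope from two group means goes back to Wald (1940), and the general partial-regression formula is due to Yule (1907). The closest precedent is Section 3 of Pearl (2010), which averages over the instrument to explain the direction of the effect when the treatment equation has no noise. Our contribution is the choice of the two groups, one defined by the treatment and the other by the instrument. This choice makes the exact factor visible without calculation, and we have not seen it used for that purpose.

Section 2 contains the whole proof, and Section 3 interprets it and removes the need for variances. Sections 4–6 recover Pearl's results on imperfect instruments, non-linear outcomes and selection.

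## 2 ANALYSIS

Let $X$ be the treatment, $Y$ the outcome, $Z$ the instrument and $U$ a hidden confounder, with

$$X=c_3Z+c_1U+\epsilon',\qquad Y=c_0X+c_2U+\epsilon''. \tag{1}$$

The variables $Z,U,\epsilon',\epsilon''$ are uncorrelated, with mean zero and finite variance, and $X,Z,U$ have variance one. We assume $c_3^2<1$, since otherwise $X$ is a multiple of $Z$ and the adjusted coefficient is undefined.

The causal effect is $c_0$. The crude bias $B_0$ is the coefficient of $X$ in the regression of $Y$ on $X$, minus $c_0$. The adjusted bias $B_z$ is the coefficient of $X$ in the regression of $Y$ on $X$ and $Z$, minus $c_0$. We will prove that

$$B_z=\frac{B_0}{1-c_3^2}. \tag{2}$$

Write $\hat E(T\mid\cdot)$ for the least-squares regression of $T$, that is, the linear function of the listed variables whose residual is uncorrelated with each of them. On a single regressor of variance one, its slope is the covariance. Whenever a conditional expectation is linear it equals $\hat E$, so the proof also covers the definition of the biases by derivatives of linear conditional expectations. In a Gaussian model the hats can be dropped.

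**Proof of (2).** Put $W=Y-c_0X=c_2U+\epsilon''$. By the definition of the biases, $\hat E(W\mid x)=B_0x$, and the regression of $W$ on $X$ and $Z$ is a plane

$$w=B_zx+bz.$$

The residual from this plane is uncorrelated with $X$ and with $Z$, so it has zero regression on either. Hence the fitted mean of $(X,Z,W)$ lies on the plane, whether we are given a value of $X$ or a value of $Z$. Since $Z$ has covariance $c_3$ with $X$ and $0$ with $W$, two such means are:¹

| given | $\hat E(X\mid\cdot)$ | $\hat E(Z\mid\cdot)$ | $\hat E(W\mid\cdot)$ |
|---|:-:|:-:|:-:|
| $X=1$ | $1$ | $c_3$ | $B_0$ |
| $Z=c_3$ | $c_3^2$ | $c_3$ | $0$ |

The two points have the same $z$, so the slope between them is $B_z$. The rise is $B_0$ and the run is $1-c_3^2$. ∎

Thus the two biases have the same sign and $|B_z|\ge|B_0|$, strictly so exactly when $B_0\neq0$ and $c_3\neq0$. In terms of the structural coefficients, $B_0=\operatorname{Cov}(W,X)=c_1c_2$, and therefore $B_z=c_1c_2/(1-c_3^2)$. The proof of (2) never looks inside $W$, so it applies unchanged to a vector of confounders, each uncorrelated with $Z$.

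---
¹ The entries are values of linear functions, so $1$ and $c_3$ need not be values that $X$ and $Z$ actually take.

## 3 INTUITION

Start with the units whose treatment is $1$. Their average instrument is $c_3$ and their average $W$ is $B_0$. The crude regression compares them with the units at $X=0$, whose average $W$ is zero. It spreads the difference $B_0$ over a treatment gap of $1$.

Adjustment calls for a comparison group with the same average instrument, and the units with $Z=c_3$ form one. Their average $W$ is also zero, because $Z$ is an instrument. Their average treatment, however, is $c_3^2$, since the trip from $X$ to $Z$ and back regresses toward the mean twice. The same difference $B_0$ is now spread over the shorter gap $1-c_3^2$.

When variances exist, subtracting the rows of the table amounts to taking covariances with $X-c_3Z$, the residual of the third route in Section 1. Some such agreement is unavoidable, because the same two orthogonality conditions define $B_z$ in every proof. The saving is that this residual need not be introduced, shown to isolate $B_z$, or have its variance computed.

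Indeed, the round trip does not require variances. Let $X$ and $W$ be integrable, let $Z$ be any variable or vector, and suppose that

$$E(W\mid Z)=0,\qquad E(W\mid X,Z)=B_zX+h(Z)$$

for some function $h$. Put $\Pi=E(X\mid Z)$. Averaging the second equation given $Z$ yields $h(Z)=-B_z\Pi$, as in the partialling-out step of Robinson (1988). Averaging it given $X$ then yields

$$E(W\mid X)=B_z\,\big[X-E(\Pi\mid X)\big]. \tag{3}$$

So whenever the round trip $E(\Pi\mid X)$ is affine in $X$ with slope $r$, we have $B_0=(1-r)B_z$.²

For example, let $X$ be the sum of $n$ independent, identically distributed terms with mean zero and possibly infinite variance. Let $Z$ be the sum of the first $k<n$ terms, and let $W$ be the last term. By symmetry $E(W\mid X,Z)=(X-Z)/(n-k)$, $\Pi=Z$ and $r=k/n$. The bias is amplified by $n/(n-k)$.

---
² If $B_0$ is read as a pointwise derivative, linearity of the crude regression cannot be dropped from (2). In (1), let $Z=\pm1$ with equal probability, and let $U,\epsilon',\epsilon''$ be Gaussian, all four independent. Then $E(W\mid x,z)$ is linear, but $E(\Pi\mid x)=c_3\tanh\!\big(c_3x/(1-c_3^2)\big)$. By (3), the crude bias at $x=0$ is $B_z(1-2c_3^2)/(1-c_3^2)$. This exceeds a nonzero $B_z$ in magnitude when $c_3^2>2/3$.

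## 4 IMPERFECT INSTRUMENTS

Add a direct effect $c_4Z$ to the equation for $Y$. Now $W=Y-c_0X$ has covariance $c_4$ with $Z$, so the $0$ in the table becomes $c_3c_4$. Also $B_0=\operatorname{Cov}(W,X)=c_1c_2+c_3c_4$. The slope between the two points is

$$B_z=\frac{B_0-c_3c_4}{1-c_3^2}=\frac{c_1c_2}{1-c_3^2}. \tag{4}$$

It follows that $B_0-B_z=c_3c_4-c_3^2B_z$. For $c_3\ne0$, therefore,

$$B_z\le B_0\quad\Longleftrightarrow\quad \frac{c_4}{c_3}\ge\frac{c_1c_2}{1-c_3^2}, \tag{5}$$

which is Pearl's threshold. This is a comparison of signed biases. It compares their magnitudes when both are nonnegative.

## 5 NON-LINEAR OUTCOMES

Keep the equation for $X$, take $Z,U,\epsilon',\epsilon''$ independent, and let

$$Y=f(X)+Ug(X)+\epsilon''$$

with $f$ and $g$ differentiable. As in Pearl (2010), assume that $E(U\mid x)$ and $E(U\mid x,z)$ are linear, which holds in the Gaussian case. The two biases are now the $x$-derivatives of $E(Y\mid x)$ and $E(Y\mid x,z)$, each minus that of $E(Y\mid do(x))=f(x)$.

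Use the table with $U$ in place of $W$, so that $c_1$ replaces $B_0$. The plane $E(U\mid x,z)$ has slope $c_1/(1-c_3^2)$ in $x$. It also vanishes on the line $x=c_3z$, since the fitted mean given $Z=z$ is $(c_3z,z,0)$. Thus

$$E(U\mid x)=c_1x,\qquad E(U\mid x,z)=\frac{c_1(x-c_3z)}{1-c_3^2}.$$

Multiplying by $g(x)$ and differentiating gives

$$B_0=c_1\big(xg'(x)+g(x)\big),\qquad B_z=\frac{B_0-c_1c_3\,g'(x)\,z}{1-c_3^2}. \tag{6}$$

Pearl's conclusions can be read from (6):

1. At $z=0$ the bias is amplified by the same factor as in (2).
2. If $B_0\neq0$ and $c_1c_3g'(x)\ne0$, then $B_z$ vanishes at some $z$, and near that value adjustment reduces the bias.
3. On an interval where $g(x)=1/x$, we have $B_0=0$ and $B_z=c_1c_3z/\big((1-c_3^2)x^2\big)$. Adjustment then creates bias whenever $c_1c_3z\ne0$.

## 6 SELECTION BIAS

Finally, remove the confounder and suppose that the analysis conditions on a selection variable $S$, where

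$$Y=c_0X+U_Y,\qquad S=\beta_1X+\beta_2Y+U_S.$$

The disturbances $U_Y,U_S$ have mean zero and are independent of each other and of $(X,Z)$. The variables $X,Y,S$ are standardized. Put $\rho=\operatorname{Cov}(X,S)=\beta_1+c_0\beta_2$, and assume $\rho^2<1$.

Here $W=U_Y$ has covariance $0$ with $X$ and $\beta_2(1-c_0^2)$ with $S$. The fitted means of $(X,S,W)$ given $X=1$ and given $S=\rho$ are

$$(1,\ \rho,\ 0)\qquad\text{and}\qquad\big(\rho^2,\ \rho,\ \rho\beta_2(1-c_0^2)\big).$$

They have the same $s$, so the selection bias is the slope between them:

$$\frac{-\rho\,\beta_2(1-c_0^2)}{1-\rho^2}. \tag{7}$$

Adjusting for $Z$ as well leaves this bias unchanged. The variable $Z-\hat E(Z\mid X)$ is uncorrelated with $X$, $Y$ and $S$, so adding it to the regression of $Y$ on $X$ and $S$ has no effect.

The invariance also holds for arbitrary equations $Y=\phi(X,U_Y)$ and $S=\psi(X,Y,U_S)$, by Pearl's $d$-separation argument, which we spell out. Given $X=x$, the pair $(Y,S)$ is a function of $(U_Y,U_S)$ alone, and so is independent of $Z$. Conditioning further on $S$ leaves $Y$ independent of $Z$. Hence $E(Y\mid x,z,s)=E(Y\mid x,s)$.

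## 7 CONCLUSIONS

The amplification factor comes from comparing two groups that agree in their average instrument. Their mean confounding differs by the whole crude bias, while their mean treatment differs by only $1-c_3^2$. Earlier derivations were already short, and the formula itself is not new. What this proof removes is their reliance on a formula or theorem for multiple regression coefficients. The same comparison gives the imperfect-instrument, non-linear and selection formulas, and the averaging behind it remains valid when only first moments exist.
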